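\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information Concentration at the Scale of Mutual Information\\ for All Log-Concave Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information density of a pair $(X,Y)$ is a log-likelihood ratio whose mean is the mutual information $I$. For general log-concave pairs, known bounds place its fluctuations at the square root of the dimension, however small $I$ may be. We prove that for every jointly log-concave pair the variance is at most $C\,I\log(e+d/I)$, where $d$ is the smaller of the two dimensions, and that the corresponding Bernstein inequality holds. If one of the two marginals has condition number $\kappa$, the logarithm becomes $\log(e\kappa)$ and the dimension disappears. Both results come from a continuity theorem: passing from a log-concave law to an arbitrary law at relative entropy $D$ changes $\sqrt I$ by $O(\sqrt D)$, up to the square root of the same logarithm. As one consequence, a log-concave pair within total variation $0.99$ of the product of its marginals has mutual information $O(\log(ed))$.
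\end{abstract}

\noindent\textbf{Keywords:} Information Density, Mutual Information, Log-Concave Measures, Bernstein Inequality, Knothe Map, Heat Flow

\section{Introduction}

This paper is about the \textbf{information density} of a pair of random vectors. If $(X,Y)$ has density $f$ with marginals $f^X$ and $f^Y$, this is the random variable
\[
\iota=\log\frac{f(X,Y)}{f^X(X)\,f^Y(Y)},
\]
and its mean is the mutual information $I$. One-shot coding theorems, sample sizes in importance sampling and single-draw generalization bounds are all governed by quantiles of $\iota$. They become statements about $I$ only once $\iota$ is known to concentrate.

For \textbf{log-concave} $f$, the natural tool is the concentration of the information content $-\log f$, found by \citet{BM} and made sharp by \citet{FMW}. \citet{HC} applied it to the three terms of $\iota$ and obtained fluctuations of the order of the square root of the dimension. They asked when the dimension can be avoided, and showed that for $\eta$-exp-concave potentials the number $1/\eta$ acts as an effective dimension.

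That answer leaves out most log-concave pairs. A nonconstant potential that is finite everywhere is never exp-concave, and the marginal potentials of a convex body are in general exp-concave only with $1/\eta$ of the order of the dimension. Meanwhile, the dimensional bound exceeds the mean $I$ itself whenever $X$ and $Y$ are weakly dependent. Gaussian pairs suggest what the truth might be: an explicit computation gives $\Var(\iota)\le 2I$ in every dimension \citep{Pinsker}. There the three terms of $\iota$ fluctuate strongly, but their fluctuations cancel. We show that log-concavity alone forces this cancellation.

\medskip
\begin{center}
\begin{minipage}{.9\textwidth}
\textbf{Main result (informal statement):} \emph{For every jointly log-concave pair, the effective dimension of the information density is the mutual information, up to one logarithmic factor. The factor is dimension-free as soon as one marginal is well conditioned.}
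\end{minipage}
\end{center}
\medskip

Nothing is assumed about the way in which $Y$ depends on $X$. The pair may be two blocks of coordinates of a uniform point in an arbitrary convex body, or two groups of parameters under a Gibbs posterior with a convex loss. We have not been able to remove the logarithm in full generality, and we do not know whether it is needed.

Section 2 fixes the notation. Section 3 states the results, shows by example what cannot be improved, and draws first consequences. Section 4 describes three applications, and Section 5 contains the proofs.

\section{Preliminaries}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy, $\KL$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The Fisher information of a random vector $R$ with density $p$ is $J(R)=\EE|\nabla\log p(R)|^2$. The letter $G$ denotes a standard Gaussian vector independent of everything else, and $\gamma_r$ is the density of $\sqrt r\,G$. A vector is isotropic if it has mean zero and covariance $\Id$. The letters $C,c$ denote positive universal constants that may change from line to line.

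\subsection{Mutual Information and Log-Concave Pairs}
For a probability measure $\mu$ on $\RR^n\times\RR^d$ with marginals $\mu^X$ and $\mu^Y$, put $I(\mu)=\KL(\mu\,\|\,\mu^X\otimes\mu^Y)$.

A \emph{log-concave pair} is a random vector $(X,Y)\in\RR^n\times\RR^d$ whose law $P$ has a density $f=e^{-V}$, with $V$ convex and possibly infinite. Marginals and convolutions of log-concave densities are log-concave \citep{Prekopa}, so $f^Y=e^{-U}$ with $U$ convex and lower semicontinuous. We write $Q=P^X\otimes P^Y$, so that
\[
\iota=\log\frac{dP}{dQ},\qquad I=I(P)=\EE\,\iota<\infty .
\]
We assume $I>0$, since otherwise $\iota=0$. Our bounds do not involve $n$. As the roles of $X$ and $Y$ can be exchanged, $d$ may be taken to be the smaller dimension.

\section{Concentration of the Information Density for Log-Concave Pairs}

\subsection{Previous Art}

\begin{theorem}[\citealp{FMW}]\label{thm:FMW}
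If $Z$ has a log-concave density $p$ on $\RR^N$, then $\Var(\log p(Z))\le N$, and for all $t>0$,
\[
\PP\Big(|\log p(Z)+h(Z)|>C(\sqrt{Nt}+t)\Big)\le 2e^{-t}.
\]
\end{theorem}

Three applications give $\Var(\iota)\le 6(n+d)$ and the analogous tail bound. For $n=d$ this is the corollary on information densities in \citet{HC}, and we know of no better order for general log-concave pairs in the literature. If all three potentials are $\eta$-exp-concave, the results of \citet{HC} give variance $O(1/\eta)$; sharp bounds for a single such potential are in \citet{FLM}. Treating the three terms separately cannot give a bound in terms of $I$, because their variances remain large when $X$ and $Y$ are independent.

\subsection{Our Results}

\subsubsection{Information Density: the General Case}

\begin{theorem}\label{thm:general}
Let $(X,Y)\in\RR^n\times\RR^d$ be a log-concave pair, and put
\[
L(t)=\log\Big(e+\frac{d}{I+t}\Big),\qquad t\ge 0 .
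\]
Then
\begin{enumerate}
\item $\Var(\iota)\le C\,L(0)\,I$.
\item $\PP\Big(|\iota-I|>C\big(\sqrt{L(t)\,I\,t}+L(t)\,t\big)\Big)\le 2e^{-t}$ for all $t>0$.
\item $\log\EE\, e^{\lambda(\iota-I)}\le C\lambda^2L(0)\,I$ whenever $|\lambda|\le c/L(0)$.
\end{enumerate}
\end{theorem}

The variance bound is $O(d)$ whenever $I\le d$, and it is $o(d)$ whenever $I=o(d)$. Table \ref{tab} compares some regimes.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & From Theorem \ref{thm:FMW} & Theorem \ref{thm:general} & Theorem \ref{thm:kappa}, $\kappa=O(1)$\\ \hline
$I=\Theta(1)$ & $\sqrt d$ & $\sqrt{\log d}$ & $1$\\ \hline
$I=\Theta(\sqrt d)$ & $\sqrt d$ & $d^{1/4}\sqrt{\log d}$ & $d^{1/4}$\\ \hline
$I=\Theta(d)$ & $\sqrt d$ & $\sqrt d$ & $\sqrt d$\\ \hline
\end{tabular}
\caption{Order of the bounds on the standard deviation of $\iota$ when $n=d$.}\label{tab}
\end{table}

The proof uses classical facts only, with one exception. Lemma \ref{lem:minorant}(b) quotes a theorem of \citet{Brazitikos}, which rests on the recent solution of the Kannan--Lov\'asz--Simonovits conjecture. Its only role is to refine the logarithm. With the elementary Lemma \ref{lem:minorant}(a) in its place, the same proof gives Theorems \ref{thm:general} and \ref{thm:continuity} with $L(t)+\log d$ instead of $L(t)$.

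\subsubsection{Information Density: One Well-Conditioned Marginal}

\begin{definition}\label{def:kappa}
Let $\kappa\ge1$. We call $Y$ \emph{$\kappa$-conditioned} if, after an invertible affine change of variables, $U$ is $\mathcal C^2$ on $\RR^d$ with $\nabla^2U\preceq\kappa\,\Id$, and
\begin{equation}\label{eq:T2}
W_2^2(\nu,P^Y)\le 2\,\KL(\nu\,\|\,P^Y)\qquad\text{for all probability measures }\nu .
\end{equation}
\end{definition}

This holds when $\Id\preceq\nabla^2U\preceq\kappa\,\Id$ \citep{OV}. In particular, every Gaussian vector is $1$-conditioned.

\begin{theorem}\label{thm:kappa}
Let $(X,Y)$ be a log-concave pair in which $Y$ is $\kappa$-conditioned. Then the three conclusions of Theorem \ref{thm:general} hold with $L(t)\equiv\log(e\kappa)$.
\end{theorem}

Only one marginal is constrained. The joint potential may be nonsmooth, and it may take the value $+\infty$.

\subsubsection{Continuity of Mutual Information}
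Both theorems follow from the next one, in which $\mu$ is not assumed to be log-concave.

\begin{theorem}\label{thm:continuity}
Let $P$ and $L$ be as in Theorem \ref{thm:general} or as in Theorem \ref{thm:kappa}. For every probability measure $\mu$ with $D=\KL(\mu\,\|\,P)<\infty$,
\[
\Big|\sqrt{I(\mu)}-\sqrt{I(P)}\Big|\le C\sqrt{L(D)\,D}.
\]
\end{theorem}

\subsection{Counterexamples to Stronger Statements}

\emph{The rate $\sqrt{It}+t$ cannot be improved.} Let $(X_j,Y_j)$, $j\le d$, be independent pairs of standard Gaussians with correlation $\rho$. Diagonalizing each pair gives
\[
I=-\frac d2\log(1-\rho^2),\qquad \iota-I=\frac\rho2\sum_{j\le d}(A_j^2-B_j^2),
\]
with independent standard Gaussians $A_j,B_j$. For $\rho=1/2$ the variance is of order $I$, and $\EE e^{2\iota}=\infty$, so the tails are not sub-Gaussian. Appending independent coordinates moves the example to any larger dimension.

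\emph{Joint log-concavity cannot be dropped.} Let $X=(X_0,X_1)$ be standard Gaussian in $\RR\times\RR^d$. Put $Y=\frac12X_1+\frac{\sqrt3}2G$ if $X_0>0$, and $Y=G$ otherwise. Both marginals are standard Gaussian, and every conditional law of $Y$ given $X$ is Gaussian. However, $\iota=0$ with probability $1/2$. Hence $\Var(\iota)\ge I^2$, while $I=\frac d4\log\frac43$.

\subsection{Immediate Consequences}

A sequence of pairs is \emph{information stable} if $\iota/I\to1$ in probability. Gaussian pairs are information stable whenever $I\to\infty$ \citep{Pinsker}. Chebyshev's inequality now gives the following.

\begin{corollary}[Information Stability]
A sequence of log-concave pairs is information stable if $I/\log(ed)\to\infty$. It is also information stable if $Y$ is $\kappa$-conditioned and $I/\log(e\kappa)\to\infty$.
\end{corollary}

We also obtain a converse to Pinsker's inequality.

\begin{corollary}[Reverse Pinsker Inequality]
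For a log-concave pair, let $\delta=\sup_A|P(A)-Q(A)|$ and $\ell=\log\frac1{1-\delta}$. Then
\[
I\le C\,\ell\,\log(e+d/\ell).
\]
If $Y$ is $\kappa$-conditioned, then $I\le C\,\ell\log(e\kappa)$.
\end{corollary}

For fixed $\delta<1$ this gives $I=O(\log (ed))$, where Theorem \ref{thm:FMW} gives $O(\sqrt{n+d})$.

\begin{proof}
The function $\Lambda(\lambda)=\log\EE e^{-\lambda\iota}$ is convex, and $\Lambda(1)\le0$. The third conclusion of Theorem \ref{thm:general} or \ref{thm:kappa} gives $\Lambda(\lambda_0)\le-\lambda_0I/2$ for some $\lambda_0=c/L(0)\le1/2$. By convexity, $\Lambda(1/2)\le-\lambda_0I/4$. On the other hand, $e^{\Lambda(1/2)}=\int\sqrt{dP\,dQ}\ge1-\delta$. Thus $I\le C\ell L(0)$. In the general case, either $I\le\ell$ or $L(0)\le\log(e+d/\ell)$.
\end{proof}

\section{Motivating Examples}

In this section $(X,Y)$ is a log-concave pair, and
\[
s(t)=C\big(\sqrt{L(t)\,I\,t}+L(t)\,t\big)
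\]
is the deviation in Theorem \ref{thm:general} or \ref{thm:kappa}.

\subsection{One-Shot Channel Coding}
Consider a single use of the channel from $X$ to $Y$. Shannon's achievability bound \citep[see][]{PPV} provides a code with $M$ messages and average error at most $\PP(\iota\le\log M+t)+e^{-t}$. Therefore every $M$ with
\[
\log M<I-s(t)-t
\]
is achievable with error $3e^{-t}$. At a fixed error probability, $(1-o(1))I$ nats can be sent as soon as $I\gg\log (ed)$. The channel need not be memoryless, stationary or additive.

\subsection{Correcting a Factorized Approximation of a Posterior}
Let $P$ be a Gibbs posterior with a convex loss and a log-concave prior, and split the parameter into blocks $X$ and $Y$. Suppose we estimate $\EE_PF$ by importance sampling, with $N$ draws from the factorized law $Q$. \citet{CD} show that for $N=e^{I+u}$ the mean absolute error is at most
\[
\|F\|_{L^2(P)}\Big(e^{-u/4}+2\sqrt{\PP(\iota>I+u/2)}\Big).
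\]
They also show that for $N=e^{I-u}$ and $F\equiv1$, the estimate reaches $1/2$ with probability at most $e^{-u/2}+2\PP(\iota\le I-u/2)$. Our theorems thus locate the transition at $\log N=I\pm O(s(1))$, for every convex loss.

\subsection{Single-Draw Generalization Bounds}
Let $X$ be a sample of $N$ i.i.d.\ observations and let $Y\in\RR^d$ be the output of a randomized algorithm. Assume that the loss of each fixed hypothesis is $\sigma$-sub-Gaussian, and let $\mathrm{gen}$ be the difference between the population and empirical risks of $Y$. \citet{XR} proved $|\EE\,\mathrm{gen}|\le\sqrt{2\sigma^2I/N}$. In general, a bound on $I$ gives no exponential confidence \citep{Bassily}.

For a log-concave pair it does. Following \citet{HD}, use $P(A)\le\PP(\iota>\theta)+e^\theta Q(A)$, here with $\theta=I+s(t)$. Since $Q(|\mathrm{gen}|>\varepsilon)\le2e^{-N\varepsilon^2/(2\sigma^2)}$, we obtain
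\[
|\mathrm{gen}|\le\sqrt{\frac{2\sigma^2}{N}}\Big(\sqrt I+C\sqrt{L(t)\,t}\Big)\qquad\text{with probability at least }1-4e^{-t}.
\]
The leading constant is that of the bound in expectation. The hypothesis here is log-concavity of the data and the output jointly, which is stronger than log-concavity of the posterior.

\section{Proofs of the Main Results}

\subsection{Proof Ideas}
\citet{HC} use the fact that an exp-concave potential is Lipschitz in the local norm given by its own Hessian. The information density has no such property. We look instead at its gradient after adding noise.

Add Gaussian noise of variance $r$ to $Y$. The mutual information is an integral over $r$ of the squared difference of two scores, a conditional one and a marginal one. Each score is $r^{-1/2}$-Lipschitz in the local norm of its own potential. These are two different norms, but a triangular transport that moves $Y$ first is short in both. As a result, each unit of $\log r$ costs $O(D)$ in Theorem \ref{thm:continuity}, in any dimension.

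It remains to treat very large and very small $r$. At large $r$ the information decays polynomially. At small $r$ the conditional law may have structure at arbitrarily many scales, and we control all of them together with a second coupling. Only the marginal then needs a cutoff, and its relevant scales fill an interval of logarithmic length $O(L)$.

\subsection{Mutual Information along the Heat Flow}

It is enough to prove Theorem \ref{thm:continuity} when $d\mu/dP$ is bounded. Indeed, let $\mu^{(M)}$ be $\mu$ conditioned on $B_M=\{d\mu/dP\le M\}$. Then $\mu^{(M)}\to\mu$ in total variation, and $\KL(\mu^{(M)}\|P)\to D$. Mutual information is lower semicontinuous, and the chain rule bounds $\mu(B_M)I(\mu^{(M)})$ by $I(\mu)$ plus the binary entropy of $\mu(B_M)$. Hence $I(\mu^{(M)})\to I(\mu)$.

From now on $d\mu/dP$ is bounded, $(X',Y')\sim\mu$ and $D=\KL(\mu\|P)>0$. Then $\mu$ and its marginals have bounded densities and finite moments, so their entropies are finite.

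Let $\mu_r$ be the law of $(X',Y'+\sqrt r\,G)$, with density $m_r$ and second marginal density $m_r^Y$. Define $P_r$, $f_r=e^{-V_r}$ and $f_r^Y=e^{-U_r}$ from $P$ in the same way. The set $\Omega=\{f^X>0\}$ is convex. For $r>0$, the function $V_r$ is finite and convex on $\Omega\times\RR^d$ and smooth in $(r,y)$, and $U_r$ is convex and smooth. Differentiating the Gaussian convolution shows that each Hessian in $y$ equals $r^{-1}\Id$ minus $r^{-2}$ times a covariance matrix, so
\begin{equation}\label{eq:smooth}
\nabla_y^2V_r\preceq r^{-1}\Id,\qquad \nabla^2U_r\preceq r^{-1}\Id .
\end{equation}
Introduce the vector fields
\[
k_r=\nabla_y\log\frac{m_r}{f_r},\qquad k_r^Y=\nabla\log\frac{m_r^Y}{f_r^Y},\qquad w_r^\mu=\nabla_y\log\frac{m_r}{m_r^Y}.
\]
They satisfy
\begin{equation}\label{eq:w}
w_r^P=\nabla U_r-\nabla_yV_r,\qquad w_r^\mu=w_r^P+k_r-k_r^Y .
\end{equation}
We apply de Bruijn's identity \citep{Barron} and its relative version \citep{Verdu} conditionally on $X'$. For $a>0$, they give
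\begin{align}
\Gamma_a(\mu):=h(\mu_a)-h(\mu)&=\frac12\int_0^a\EE_{\mu_r}|\nabla_y\log m_r|^2\,dr,\label{eq:db1}\\
D-\KL(\mu_a\|P_a)&=\frac12\int_0^a\EE_{\mu_r}|k_r|^2\,dr.\label{eq:db2}
\end{align}
The same identities hold for $\mu^Y$ and $P^Y$. In particular,
\begin{equation}\label{eq:k}
\frac12\int_0^\infty\EE_{\mu_r}|k_r|^2\,dr\le D,\qquad \frac12\int_0^\infty\EE_{\mu_r}|k_r^Y|^2\,dr\le D .
\end{equation}
Under $\mu_r$, the score $\nabla\log m_r^Y$ is the conditional expectation of $\nabla_y\log m_r$ given $y$. Subtracting the two versions of \eqref{eq:db1} therefore yields
\begin{equation}\label{eq:Iab}
I_\mu(a,b):=I(\mu_a)-I(\mu_b)=\frac12\int_a^b\EE_{\mu_r}|w_r^\mu|^2\,dr,\qquad 0\le a<b\le\infty .
\end{equation}
Here $I(\mu_\infty)=0$, because $I(\mu_r)\le\EE|Y'|^2/(2r)$.

\subsection{Two Couplings}

For a convex function $F$, points $z,z'$ and $\lambda\in(0,1)$, write $z^\lambda=(1-\lambda)z+\lambda z'$ and
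\[
\delta_\lambda^F(z,z')=(1-\lambda)F(z)+\lambda F(z')-F(z^\lambda)\ \ge0 .
\]
The first lemma is the transport argument of \citet{Knothe}. For one potential it amounts to the transport inequality with Bregman cost \citep{BL,Cordero}, which \citet{HC} also use. What matters here is that a single coupling serves two potentials.

\begin{lemma}\label{lem:knothe}
For each $r>0$ there are random vectors $Z_r=(X,Y_r)\sim P_r$ and $Z_r'=(X',Y_r')\sim\mu_r$ such that $Z_r$ is a function of $Z_r'$, $Y_r'$ is a function of $Y_r$, and for all $\lambda\in(0,1)$,
\[
\EE\,\delta_\lambda^{V_r}(Z_r,Z_r')\le\lambda\,\KL(\mu_r\|P_r)\le\lambda D,\qquad \EE\,\delta_\lambda^{U_r}(Y_r,Y_r')\le\lambda D .
\]
\end{lemma}

\begin{proof}
Order the coordinates as $y_1,\dots,y_d,x_1,\dots,x_n$, and let $\omega$ be uniform on $(0,1)^{d+n}$. Let $S$ be the triangular map for $P_r$: the component $S_j(\omega)$ is the $\omega_j$-quantile of the $j$-th coordinate, given that the earlier coordinates equal $S_1(\omega),\dots,S_{j-1}(\omega)$. Define $S'$ likewise for $\mu_r$, and put $Z_r=S(\omega)$, $Z_r'=S'(\omega)$. The conditional distribution functions are continuous. So the first $j$ coordinates of either vector determine $\omega_1,\dots,\omega_j$, which gives the two functional relations.

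Differentiating the quantile functions shows that, almost everywhere,
\[
f_r(S)\prod_j\partial_jS_j=1=m_r(S')\prod_j\partial_jS_j' .
\]
For nondecreasing $q$ and $\psi\ge0$ we have $\int_0^1\psi(q)q'\le\int_\RR\psi$. Apply this to $S^\lambda=(1-\lambda)S+\lambda S'$, one coordinate at a time, starting with the last. With the arithmetic-geometric mean inequality, we get
\[
1\ge\EE\Big[f_r(S^\lambda)\prod_j\partial_jS_j^\lambda\Big]\ge\EE\frac{f_r(Z_r^\lambda)}{f_r(Z_r)^{1-\lambda}\,m_r(Z_r')^\lambda}
=\EE\exp\Big(\delta_\lambda^{V_r}(Z_r,Z_r')-\lambda\log\frac{m_r}{f_r}(Z_r')\Big).
\]
Jensen's inequality gives the first bound. The first $d$ components of $S$ and $S'$ are the triangular maps of the two $Y$-marginals. The same argument applied to them gives the second bound, since $\KL(\mu_r^Y\|P_r^Y)\le D$.
\end{proof}

\begin{lemma}\label{lem:middle}
For $0<a<b<\infty$,
\begin{equation}\label{eq:middle}
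\Big|\sqrt{I_\mu(a,b)}-\sqrt{I_P(a,b)}\Big|\le2\Big(1+\sqrt{\log(b/a)}\Big)\sqrt D .
\end{equation}
Moreover,
\begin{equation}\label{eq:coarse}
|I_\mu(b,\infty)-I_P(b,\infty)|\le4\sqrt D\sum_{j\ge0}\Big(\sqrt{I(\mu_{e^jb})}+\sqrt{I(P_{e^jb})}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $r$ and take the coupling of Lemma \ref{lem:knothe}. Use \eqref{eq:smooth} and Lemma \ref{lem:coco} in Appendix A, and let $\lambda\to0$. This gives
\[
\EE|\nabla_yV_r(Z_r')-\nabla_yV_r(Z_r)|^2\le\frac{2D}r,\qquad \EE|\nabla U_r(Y_r')-\nabla U_r(Y_r)|^2\le\frac{2D}r .
\]
By \eqref{eq:w} and the triangle inequality,
\[
\Big|\|w_r^P\|_{L^2(\mu_r)}-\|w_r^P\|_{L^2(P_r)}\Big|\le\sqrt{8D/r},
\]
and hence
\[
\Big|\|w_r^\mu\|_{L^2(\mu_r)}-\|w_r^P\|_{L^2(P_r)}\Big|\le\sqrt{8D/r}+\|k_r\|_{L^2(\mu_r)}+\|k_r^Y\|_{L^2(\mu_r)} .
\]
Taking norms in $L^2([a,b],dr/2)$ and using \eqref{eq:k} and \eqref{eq:Iab} proves \eqref{eq:middle}. For \eqref{eq:coarse}, apply \eqref{eq:middle} on each interval $[e^jb,e^{j+1}b]$, multiply by the sum of the two square roots, and add.
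\end{proof}

The second coupling drives two time-reversed heat flows by the same Brownian motion. This device comes from the stochastic proofs of the Pr\'ekopa--Leindler and Shannon--Stam inequalities \citep{Borell,Lehec}. \citet{EM} used its deficit to obtain stability estimates.

\begin{lemma}\label{lem:sync}
Fix $a>0$, and let $B$ be a Brownian motion independent of the pairs. There are processes $Z_r=(X,Y_r)$ and $Z_r'=(X',Y_r')$, $0<r\le a$, distributed as $(X,Y+B_r)_r$ and $(X',Y'+B_r)_r$, such that $(Z_a,Z_a')$ is the coupling of Lemma \ref{lem:knothe} and the following holds. With $u_r=\nabla_y\log f_r(Z_r)$ and $u_r'=\nabla_y\log m_r(Z_r')$,
\begin{equation}\label{eq:sync}
Y_r'-Y_r=Y_a'-Y_a+\int_r^a(u_s'-u_s)\,ds,\qquad \frac12\,\EE\int_0^a|u_r'-u_r|^2\,dr\le D .
\end{equation}
Consequently,
\begin{equation}\label{eq:Gamma}
\Big|\sqrt{\Gamma_a(\mu)}-\sqrt{\Gamma_a(P)}\Big|\le\sqrt D,\qquad \Big|\sqrt{\Gamma_a(\mu^Y)}-\sqrt{\Gamma_a(P^Y)}\Big|\le\sqrt D .
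\end{equation}
\end{lemma}

\begin{proof}
Let $Y_r'=Y'+B_r$. By time reversal \citep{Follmer},
\[
Y_r'=Y_a'+\int_r^au_s'\,ds+W_{a-r},
\]
where $W$ is a Brownian motion in the backward filtration of $Z'$. In particular, $W$ is independent of $Z_a'$. Define $Z_a=(X,Y_a)$ from $Z_a'$ by Lemma \ref{lem:knothe}, and solve
\[
Y_r=Y_a-\int_r^a\nabla_yV_s(X,Y_s)\,ds+W_{a-r}.
\]
The drift is $1/s$-Lipschitz in $y$, so there is a unique strong solution for $r>0$. The time reversal of $(X,Y+B_r)$ solves the same equation with the same initial law. Hence $Z$ has the stated law, and the first part of \eqref{eq:sync} holds.

The heat equation reads $\partial_rV_r=\frac12\Delta_yV_r-\frac12|\nabla_yV_r|^2$. Consider, in the time $t=a-r$, a process whose first component is a fixed point of $\Omega$ and whose second component has differential $v\,dt+dW$. By It\^o's formula, $V_r$ evaluated along it has drift
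\[
\tfrac12|v+\nabla_yV_r|^2-\tfrac12|v|^2 .
\]
Apply this to $Z$, $Z'$ and $Z^\lambda$, whose drifts are $u$, $u'$ and $u^\lambda$. We have $u_r+\nabla_yV_r(Z_r)=0$ and $u_r'+\nabla_yV_r(Z_r')=k_r(Z_r')$. Therefore the nonnegative process $\delta_\lambda^{V_r}(Z_r,Z_r')$ has drift
\[
\frac\lambda2|k_r(Z_r')|^2-\frac{\lambda(1-\lambda)}2|u_r'-u_r|^2-\frac12\big|u_r^\lambda+\nabla_yV_r(Z_r^\lambda)\big|^2 .
\]
Localize the martingale part and take expectations. Discard the terminal value and the last square, and remove the localization by monotone convergence. This gives
\[
\frac{\lambda(1-\lambda)}2\,\EE\int_0^a|u_r'-u_r|^2\,dr\le\EE\,\delta_\lambda^{V_a}(Z_a,Z_a')+\frac\lambda2\int_0^a\EE_{\mu_r}|k_r|^2\,dr\le\lambda D,
\]
by Lemma \ref{lem:knothe} and \eqref{eq:db2}. Dividing by $\lambda$ and letting $\lambda\to0$ completes \eqref{eq:sync}.

The first bound in \eqref{eq:Gamma} follows from \eqref{eq:db1} and the triangle inequality. The second is the same statement for the log-concave law $P^Y$, with no variable $x$.
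\end{proof}

\subsection{Proof of Theorem \ref{thm:continuity}: the General Case}

Write $L=L(D)$ and $\Sigma=\sqrt{I(\mu)}+\sqrt I+\sqrt D$. It suffices to show that
\begin{equation}\label{eq:goal}
|I(\mu)-I|\le C\sqrt{LD}\;\Sigma .
\end{equation}
Indeed, the theorem is trivial if $\sqrt{I(\mu)}+\sqrt I\le\sqrt D$, and otherwise we divide \eqref{eq:goal} by $\sqrt{I(\mu)}+\sqrt I$.

An affine change of the variable $y$ affects neither mutual information nor relative entropy, so we take $Y$ isotropic. By Lemma \ref{lem:minorant}, there are a random vector $R$ and a universal constant $\Theta\ge1$ with
\[
\EE\,U(R)\le\EE\,U(Y)=h(Y),\qquad J(R)\le\Theta d .
\]
Put
\[
K=e+\frac d{I+D}=e^L,\qquad a=\frac1{\Theta K^3},\qquad b=K^3,
\]
and note that $d/K\le I+D\le\Sigma^2$. We split \eqref{eq:Iab} at $a$ and $b$. For the two outer ranges we use the inequality
\begin{equation}\label{eq:sub}
h(A_1+A_3)\le h(A_1+A_2+A_3)\le h(A_1+A_2)+h(A_2+A_3)-h(A_2)
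\end{equation}
for independent $A_1,A_2,A_3$, which follows from data processing \citep{Madiman}. In the sums below, $Y$, $Y'$, $R$ and $G$ are independent.

\medskip\noindent\emph{Intermediate noise.} Since $\log(b/a)=\log\Theta+6L$, inequality \eqref{eq:middle} gives
\begin{equation}\label{eq:p1}
|I_\mu(a,b)-I_P(a,b)|\le C\sqrt{LD}\;\Sigma .
\end{equation}
This is the only estimate affected by the size of $\Theta$.

\medskip\noindent\emph{Large noise.} By Jensen's inequality, $U(0)\le h(Y)$. Convexity then gives
\[
\EE\,e^{(U(Y)-h(Y))/2}\le\int e^{-(U(y)+U(0))/2}\,dy\le\int e^{-U(y/2)}\,dy=2^d .
\]
By the variational formula for relative entropy, $\EE\,U(Y')-h(Y)\le2D+2d\log2$. Now apply \eqref{eq:sub} to $Y'$, $Y/\varepsilon$ and $\sqrt r\,G$:
\begin{align*}
I(\mu_r)&\le h(Y'+\sqrt r\,G)-h(\sqrt r\,G)\\
&\le\big[h(Y+\varepsilon Y')-h(Y)\big]+\big[h(Y/\varepsilon+\sqrt r\,G)-h(\sqrt r\,G)\big]\\
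&\le\varepsilon\,(d+2D+2d\log2)+\frac d{2r\varepsilon^2}.
\end{align*}
The last step uses Lemma \ref{lem:CZ} and the fact that Gaussians maximize entropy for a given covariance. With $\varepsilon=r^{-1/3}$ we obtain $I(\mu_r)\le3(d+D)r^{-1/3}$. The same bound holds for $I(P_r)$. The series in \eqref{eq:coarse} is therefore dominated by a geometric one, and
\begin{equation}\label{eq:p2}
|I_\mu(b,\infty)-I_P(b,\infty)|\le C\sqrt{D(d+D)/K}\le C\sqrt D\;\Sigma .
\end{equation}

\medskip\noindent\emph{Small noise.} Apply \eqref{eq:sub} to $Y$, $R/K$ and $\sqrt a\,G$. Use Lemma \ref{lem:CZ}, de Bruijn's identity and the fact that Fisher information decreases under convolution:
\begin{align*}
\Gamma_a(P^Y)&\le\big[h(Y+R/K)-h(Y)\big]+\big[h(R/K+\sqrt a\,G)-h(R/K)\big]\\
&\le\frac dK+\frac a2K^2\Theta d=\frac{3d}{2K}\le\frac32\Sigma^2 .
\end{align*}
By definition, $I_\mu(0,a)=\Gamma_a(\mu)-\Gamma_a(\mu^Y)$, and likewise for $P$. In particular, $\Gamma_a(P)\le I+\Gamma_a(P^Y)\le\frac52\Sigma^2$. Now \eqref{eq:Gamma} gives
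\begin{equation}\label{eq:p3}
|I_\mu(0,a)-I_P(0,a)|\le2\sqrt{D\,\Gamma_a(P)}+2\sqrt{D\,\Gamma_a(P^Y)}+2D\le C\sqrt D\;\Sigma .
\end{equation}
Adding \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3} proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:continuity}: One Well-Conditioned Marginal}

We work in the coordinates of Definition \ref{def:kappa} and prove \eqref{eq:goal} with $L=\log(e\kappa)$. Take $a=1/(2\kappa)$ and $b=1$. Then \eqref{eq:p1} again follows from \eqref{eq:middle}.

\medskip\noindent\emph{Large noise.} Joint convexity of relative entropy gives $\KL(\nu*\gamma_r\|\nu'*\gamma_r)\le W_2^2(\nu,\nu')/(2r)$. Let $\nu_x$ be the law of $Y'$ given $X'=x$. By \eqref{eq:T2},
\[
I(\mu_r)\le\EE\,\KL(\nu_{X'}*\gamma_r\,\|\,P^Y*\gamma_r)\le\frac1r\,\EE\,\KL(\nu_{X'}\|P^Y)\le\frac{I(\mu)+D}r .
\]
Likewise $I(P_r)\le I/r$. So \eqref{eq:coarse} gives $|I_\mu(1,\infty)-I_P(1,\infty)|\le C\sqrt D\,\Sigma$.

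\medskip\noindent\emph{Small noise.} The function $e^{\kappa|y|^2/2}f_r^Y(y)$ is an average of log-convex functions, hence log-convex. Thus $0\preceq\nabla^2U_r\preceq\kappa\,\Id$ for every $r$.

Take the processes of Lemma \ref{lem:sync} and put $\xi=Y_a'-Y_a$, which is a function of $Y_a$. We have
\begin{align}
w_r^\mu(Z_r')-w_r^P(Z_r)={}&(u_r'-u_r)-k_r^Y(Y_r')+\big[\nabla U_r(Y_r')-\nabla U_r(Y_r+\xi)\big]\notag\\
&+\big[\nabla U_r(Y_r+\xi)-\nabla U_r(Y_r)\big].\label{eq:four}
\end{align}
We estimate the four terms in the norm $(\frac12\EE\int_0^a|\cdot|^2dr)^{1/2}$. The first two are at most $\sqrt D$ each, by \eqref{eq:sync} and \eqref{eq:k}. By \eqref{eq:sync} and Cauchy--Schwarz, $\EE|Y_r'-Y_r-\xi|^2\le2aD$. Hence the third term is at most $\kappa a\sqrt D=\sqrt D/2$.

For the fourth term, put
\[
\beta_r(z,\xi)=U_r(z+\xi)-U_r(z)-\ip{\nabla U_r(z)}{\xi}=\lim_{\lambda\to0}\lambda^{-1}\delta_\lambda^{U_r}(z,z+\xi).
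\]
Lemma \ref{lem:knothe} and Fatou's lemma give $\EE\,\beta_a(Y_a,\xi)\le D$. Fix $r<a$ and condition on $Y_a=y$, which fixes $\xi$. The conditional density of $Y_r$ is
\[
\pi_y(z)=e^{U_a(y)-U_r(z)}\gamma_{a-r}(y-z),
\]
and $\int\nabla U_r\,d\pi_y=\nabla U_a(y)$. Define
\[
\tilde\pi(z)=\pi_{y+\xi}(z+\xi),\qquad H=\int|\nabla U_r(z+\xi)-\nabla U_r(z)|^2\,\pi_y(dz)\le\kappa^2|\xi|^2 .
\]
Then $H$ is the Fisher information of $\pi_y$ relative to $\tilde\pi$. The density $\tilde\pi$ is $a^{-1}$-strongly log-concave, so the logarithmic Sobolev inequality of \citet{BE} gives
\[
\int\beta_r(z,\xi)\,\pi_y(dz)-\beta_a(y,\xi)=\KL(\pi_y\|\tilde\pi)\le\frac a2H .
\]
Lemma \ref{lem:coco} with $\lambda\to0$ gives $H\le2\kappa\int\beta_r(z,\xi)\,\pi_y(dz)$. Combining the two inequalities, $H\le2\kappa\beta_a(y,\xi)+H/2$, that is, $H\le4\kappa\beta_a(y,\xi)$. After averaging over $y$ and $r$, the fourth term has norm at most $\sqrt{2\kappa aD}=\sqrt D$.

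By \eqref{eq:Iab} and \eqref{eq:four}, we conclude that $|\sqrt{I_\mu(0,a)}-\sqrt{I_P(0,a)}|\le\frac72\sqrt D$. Hence $|I_\mu(0,a)-I_P(0,a)|\le\frac72\sqrt D\,\Sigma$. Adding the three ranges proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorems \ref{thm:general} and \ref{thm:kappa}}

Let $d\mu/dP$ be bounded. Computing $\KL(\mu\|Q)$ in two ways gives
\[
D+\EE_\mu\iota=I(\mu)+\KL(\mu^X\|P^X)+\KL(\mu^Y\|P^Y).
\]
The last two terms lie in $[0,D]$, so $|\EE_\mu\iota-I(\mu)|\le D$. By Theorem \ref{thm:continuity}, there is a universal constant $C_0$ such that
\begin{equation}\label{eq:master}
|\EE_\mu\iota-I|\le C_0\Big(\sqrt{L(D)\,D\,I}+L(D)\,D\Big).
\end{equation}

For the tail bound, note that $t\mapsto tL(t)$ is increasing, since $L\ge1$ and $t|L'(t)|<1$. Let $s$ be the right side of \eqref{eq:master} at $D=t$, and let $A$ be either $\{\iota-I>s\}$ or $\{\iota-I<-s\}$. If $P(A)>e^{-t}$, then $\mu=P(\,\cdot\mid A)$ has $D=\log(1/P(A))<t$ and $|\EE_\mu\iota-I|>s$. This contradicts \eqref{eq:master}, and the second conclusion follows.

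For the third conclusion, let $|\lambda|\le1/(2C_0L(0))$ and $F=\lambda(\iota-I)$. Take $d\mu\propto e^F\mathbf 1_{\{|F|\le M\}}\,dP$ with $M$ large. By \eqref{eq:master} and $L(D)\le L(0)$,
\[
\log\EE\big[e^F\mathbf 1_{\{|F|\le M\}}\big]=\EE_\mu F-D\le C_0|\lambda|\sqrt{L(0)\,I\,D}-\frac D2\le\frac{C_0^2}2\lambda^2L(0)\,I .
\]
Let $M\to\infty$. The variance bound follows by expanding at $\lambda=0$. \qed

\section{Conclusion}
For every log-concave pair, the fluctuations of the three information contents cancel down to the scale $\sqrt{I\log(e+d/I)}$. The dimension drops out when one marginal is well conditioned. The logarithm has a single source: the triangular coupling is chosen afresh at each noise level, and each choice is charged the full relative entropy $D$. Whether $\Var(\iota)\le C\,I$ holds for all log-concave pairs remains open.

\appendix
\section*{Appendix A. Three Consequences of Convexity}

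The first lemma is the usual co-coercivity of gradients, for a function that is smooth in only some of its variables.

\begin{lemma}\label{lem:coco}
Let $F$ be finite and convex on $\Omega\times\RR^d$, and $\mathcal C^2$ in $y$ with $\nabla_y^2F\preceq M\,\Id$. Then
\[
\delta_\lambda^F(z,z')\ge\frac{\lambda(1-\lambda)}{2M}\,|\nabla_yF(z)-\nabla_yF(z')|^2 .
\]
\end{lemma}

\begin{proof}
For any $v\in\RR^d$, the point $z^\lambda$ is the convex combination of $z+\lambda(0,v)$ and $z'-(1-\lambda)(0,v)$ with weights $1-\lambda$ and $\lambda$. Convexity and Taylor's formula in $y$ give
\[
F(z^\lambda)\le(1-\lambda)F(z)+\lambda F(z')+\lambda(1-\lambda)\Big(\ip{\nabla_yF(z)-\nabla_yF(z')}{v}+\frac M2|v|^2\Big).
\]
Minimize over $v$.
\end{proof}

The second uses an argument of \citet{CZ}.

\begin{lemma}\label{lem:CZ}
Let $Y$ have log-concave density $e^{-U}$ on $\RR^d$, and let $R$ be independent of $Y$ with $\EE|R|^2<\infty$. For $\varepsilon>0$,
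\[
h(Y+\varepsilon R)-h(Y)\le\varepsilon d+\varepsilon\big(\EE\,U(R)-h(Y)\big)_+ .
\]
\end{lemma}

\begin{proof}
Let $T=(Y+\varepsilon R)/(1+\varepsilon)$. Since relative entropy is nonnegative and $U$ is convex,
\[
h(T)\le\EE\,U(T)\le h(Y)+\frac{\varepsilon}{1+\varepsilon}\big(\EE\,U(R)-h(Y)\big).
\]
Finally, $h(Y+\varepsilon R)=h(T)+d\log(1+\varepsilon)$.
\end{proof}

We say that $R$ lies \emph{below $Y$ in convex order} if $\EE\psi(R)\le\EE\psi(Y)$ for all convex $\psi:\RR^d\to\RR$. By monotone approximation, the inequality extends to lower semicontinuous convex $\psi$ with values in $(-\infty,\infty]$.

\begin{lemma}\label{lem:minorant}
Let $Y$ be isotropic and log-concave in $\RR^d$. There is a random vector $R$ below $Y$ in convex order with $J(R)\le\Theta d$, where one may take
\begin{enumerate}
\item[(a)] $\Theta=Cd$, by an elementary construction;
\item[(b)] $\Theta=C$.
\end{enumerate}
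\end{lemma}

\begin{proof}
(a) The moments of a one-dimensional log-concave law are comparable. So there is a universal $\rho>0$ with $\EE\ip{v}{Y}_+\ge2\rho|v|$ for all $v$. We claim that every centered $R$ with $|R|\le\rho$ lies below $Y$. After subtracting an affine function, we may assume that the convex test function satisfies $\psi\ge0=\psi(0)$. Let $|z|\le\rho$, and let $v$ be a subgradient of $\psi$ at $z$. Then $\psi(z)\le\ip vz\le\rho|v|$, while
\[
\psi(y)\ge\ip{v}{y-z}_+\ge\ip vy_+-\rho|v|\qquad\text{for all }y .
\]
Hence $\EE\psi(Y)\ge\rho|v|\ge\psi(z)$, which proves the claim. Now let $R$ have independent coordinates with density $l^{-1}\cos^2(\pi s/(2l))$ on $[-l,l]$, where $l=\rho/\sqrt d$. Then $J(R)=\pi^2d^2/\rho^2$.

(b) Theorem 5.1 of \citet{Brazitikos} provides a vector $R$ below $Y$ in convex order whose Fisher information matrix is at most $C\,C_P(Y)\,\Id$. Here $C_P(Y)$ is the Poincar\'e constant of $Y$. For isotropic log-concave $Y$, it is bounded by a universal constant \citep{BKL,SZ,BK}.
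\end{proof}

\end{document}
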